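# Inverse shape optimization in arbitrary topology

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a smooth positive weight on $\mathbb R^n$, $n\ge2$, we consider the ratio of the weighted perimeter of a bounded set to its weighted volume. We prove that a smooth bounded open set is, for some weight, both the unique global minimizer and the only smooth bounded stationary shape if and only if its boundary is connected. The boundary may have any topology and may be knotted, and the competing shapes need not be connected, stable or close to the target. We then show that the growth of the weight matters. If $3\le n\le7$, the radial derivative of the logarithm of the weight tends to $+\infty$, and a minimizer with connected boundary has an exterior that is not simply connected, then a second local minimizer exists.

**Keywords:** shape optimization, inverse problems, weighted Cheeger ratio, constant weighted mean curvature.

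## 1. Motivation

Désidéri and Zolésio (2005) constructed, for a given planar arc, a weight and an exponent $\alpha>1$ such that the arc is the only stationary point of (weighted length)$^\alpha$/(weighted area). A descent method applied to such a functional cannot stall at a wrong shape. Their target is a graph with a single maximum, their competitors are graphs, and uniqueness rests on the convexity of length in the ordinate. Here we determine which closed shapes, in any dimension, can be encoded in this way. The weight depends on all the variables, and we take $\alpha=1$, which gives the weighted Cheeger ratio (Ionescu and Lachand-Robert, 2005).

Two lines of work are close to this question. Marshall-Stevens and Niu (2026) make any smooth closed connected separating hypersurface of a closed manifold isoperimetric by changing the metric; their result concerns minimizers. Theorems of Alexandrov type control all stationary shapes, but those of Johne and Silini (2026) and Bai and Xia (2026) concern radial weights and symmetric solutions. We control all stationary shapes for an arbitrary connected target hypersurface.

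The pairing of a Minkowski identity with the inequality of Heintze and Karcher (1978), used below, goes back to Montiel and Ros (1991). Equation (7) is the analogue of the quadrature of Désidéri and Zolésio. Section 6 borrows the covering spaces of Brakke (1995) and Amato, Bellettini and Paolini (2017), and an exchange argument in the manner of Freedman, Hass and Scott (1983).

## 2. Variational problem and stationarity condition

Let $n\ge2$ and $\omega=e^\psi$, with $\psi\in C^\infty(\mathbb R^n)$. For a bounded set $E$ of finite perimeter and positive measure, put
$$\boxed{P(E)=\int_{\partial^*E}\omega\,d\mathcal H^{n-1},\qquad V(E)=\int_E\omega\,dx,\qquad \mathcal J(E)=\frac{P(E)}{V(E)}.}\tag{1}$$
A *shape* is a nonempty bounded open set with smooth boundary. Let $\nu$ be its outer normal and $H$ the sum of its principal curvatures, positive for balls. The shape is stationary for $\mathcal J$ iff
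$$H_\omega:=H+\nabla\psi\cdot\nu=\mathcal J(E)\quad\text{on }\partial E.\tag{2}$$

**Theorem 2.1** (Solution of the inverse problem). *For a shape $\Omega\subset\mathbb R^n$, the following are equivalent:*

1. *$\partial\Omega$ is connected;*
2. *for some smooth positive weight, $\Omega$ is the unique minimizer of $\mathcal J$, up to null sets, and the only stationary shape.*

*The weight can be chosen with $\nabla\psi$ bounded and $\psi\to+\infty$ at infinity.*

**Theorem 2.2** (Obstruction for confining weights). *Let $3\le n\le7$, and suppose that $\nabla\psi\cdot x/|x|\to+\infty$ as $|x|\to\infty$. Let $\Omega$ be a minimizing shape with connected boundary. If $\mathbb R^n\setminus\Omega$ is not simply connected, there is a second stationary shape, which minimizes $\mathcal J$ among its $C^1$-small deformations.*

Every closed connected surface of positive genus in $\mathbb R^3$ satisfies the topological hypotheses of both theorems.

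The implication $2\Rightarrow1$ is elementary. A disconnected shape has a component with no larger ratio, and filling a bounded component of the complement lowers the ratio. Thus $\Omega$ and its exterior are connected, and so is $\partial\Omega$ by the Jordan–Brouwer theorem. Sections 3–5 prove the converse.

Write $\operatorname{div}_\omega Y=\omega^{-1}\operatorname{div}(\omega Y)$. When $E$ is fixed, $dP$ and $dV$ denote the measures in (1), $P_E(W)$ and $V_E(W)$ their values on a set $W$, and $P,V$ their total masses.

**Definition 2.1.** An *equilibrium with multiplier $\lambda>0$* is a nonempty bounded open set $E$ of finite perimeter with three properties. The boundary $\Sigma=\partial E$ is the support of $dP$. The set $E$ is smooth near each point at which $\Sigma$ is touched by an open ball disjoint from $\Sigma$. For all smooth fields $Y$,
$$\int\operatorname{div}_\omega Y\,(dP-\lambda\,dV)=\int\nabla Y(\nu,\nu)\,dP.\tag{3}$$

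Equation (3) is the weak form of $H_\omega=\lambda$, so stationary shapes are equilibria with $P=\lambda V$. Nonempty bounded minimizers of $P-\lambda V$ are equilibria too. Indeed, their boundaries are smooth for $n\le7$ and, in every dimension, near each point with a tangent cone contained in a half-space (Morgan, 2003; Maggi, 2012, Part III).

We shall use the divergence theorem,
$$\int X\cdot\nu\,dP=\int\operatorname{div}_\omega X\,dV,\tag{4}$$
and the following consequence of the monotonicity formula (Simon, 1983, §17): if $|H|\le Ck$, then
$$\mathcal H^{n-1}\big(\partial^*E\cap B(x,1/(2k))\big)\ge ck^{1-n}\qquad(x\in\Sigma).\tag{5}$$
We also use the comparison principle. A smooth domain touching $\Sigma$ from inside has $H_\omega\ge\lambda$ at the contact point, and one containing $E$ has $H_\omega\le\lambda$ there.

**Lemma 2.1** (Sliding). *Let $\overline B(x(t),r(t))$, $t\ge0$, be a piecewise $C^1$ family of balls, initially contained in an equilibrium $E$. Suppose that*
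$$(n-1)/r+\nabla\psi(x+r\nu)\cdot\nu<\lambda$$
*for all advancing normals, that is, all unit vectors $\nu$ with $\dot x\cdot\nu+\dot r\ge0$. Then all the balls lie in $E$.*

*Proof.* A first contact with $\Sigma$ would occur at an advancing normal, contrary to the comparison principle. ■

**Lemma 2.2** (Heintze–Karcher inequality). *Let $E$ be an equilibrium and $\zeta\ge0$. If $\operatorname{dist}(\cdot,\Sigma)\le r$ on $E\cap\operatorname{supp}\zeta$, then*
$$\int\zeta\,dV\le\int\!\!\int_0^r\zeta(x-t\nu)\,e^{-\lambda t+\Theta}\,dt\,dP,\qquad\Theta=\psi(x-t\nu)-\psi(x)+t\nabla\psi(x)\cdot\nu.\tag{6}$$

*Proof.* Each point concerned is $x-t\nu$, where $x$ is a nearest point of $\Sigma$, hence a smooth point. The Jacobian $\prod(1-t\kappa_i)$ has nonnegative factors there, so it is at most $e^{-tH}$. Apply the area formula and $H=\lambda-\nabla\psi\cdot\nu$. ■

## 3. Inverse problem; construction of the weight

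Let $\partial\Omega$ be connected. The weight will be close to $e^{kU}$ on a logarithmic scale, with $k$ large, and will have $\mathcal J(\Omega)=k$. It has two main features. Hypersurfaces of constant weighted mean curvature lead from $\partial\Omega$ to infinity, which forbids a bounded equilibrium containing $\Omega$ to have a multiplier much larger than $k$. Also, the critical points of $U$ imposed by the topology are replaced by sharp valleys, around which the slope decreases in the ascending direction.

### 3.1. An outlet to infinity

After a dilation, the signed distance $z$ to $\partial\Omega$, negative inside, is smooth on $\{|z|\le8\}$. Put $\Omega_t=\{z<t\}$ and $S_t=\{z=t\}$.

Choose coordinates $x=(x_1,x')$ such that the $x_1$-axis meets $S_3$, and does so transversally. Attach to $\Omega_3$ two thin half-cylinders $|x'|<r_0$ around the two unbounded parts of the axis outside $\Omega_3$, and round the corners. Call the resulting domain $G$.

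There is a smooth function $w$ without critical points, defined near $\overline G\cap\{z\ge-7\}$, negative in $G$ and zero on $\partial G$, such that
$$w=-e^{-z}\quad(z\le2),\qquad w=(|x'|^2/r_0^2-1)e^{-|x_1|}\quad(|x_1|\text{ large}).$$
To obtain it, take $w=w_0e^{-\xi}$. Here $\xi$ equals $z$ near $\overline\Omega_3$, has positive outward derivative along the cylinders, and eventually equals $|x_1|$. The function $w_0$ equals $-1$ except in a thin layer along $\partial G$, where it is a nondecreasing function of the signed distance to $\partial G$ with a simple zero. The outer normal of $G$ is nowhere opposite to $\nabla\xi$, so $\nabla w\ne0$. Far along the cylinders, change $w_0$ into $|x'|^2/r_0^2-1$ by a convex combination so slow that $|\partial_1w_0|<|w_0|$ in $G$. This creates no critical point.

Put $N=\nabla w/|\nabla w|$. The shapes
$$G_t=\Omega_{-7}\cup\{w<t\},\qquad -e^{1/2}\le t<0,$$
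start from $\Omega_{-1/2}$ and exhaust $G$. Their boundaries are diffeomorphic to $S_0$.

Next choose two Morse functions without interior local maxima:

- $u$ on $\overline\Omega$, equal to $z$ near $\{z\ge-7\}$;
- $v$ on $\mathbb R^n\setminus G$, positive outside $\overline G$, equal to $\operatorname{dist}(\cdot,G)$ near $\partial G$, and equal to $|x'|-r_0$ outside a compact set.

Local maxima can be cancelled by Theorem 8.1 of Milnor (1965), which removes the critical points of extreme index when every component of a cobordism meets the corresponding boundary. For $v$ one works in a large cylinder, noting that $|x'|$ is unbounded on each component of $\mathbb R^n\setminus G$.

By the Morse lemma and local diffeomorphisms, we may assume that on a small ball $B_i$ around each critical point the function is
$$\text{const}+|y|^2-|\bar y|^2,\qquad(y,\bar y)\in\mathbb R^{m_i}\times\mathbb R^{n-m_i},\quad m_i\ge1,$$
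in orthonormal coordinates. Set $v=0$ on $G$. Fix $\delta>0$ so small that $w$ is defined on $\mathcal N=\{z\ge-7,\ v\le3\delta\}$, and that $v=\operatorname{dist}(\cdot,G)$ and $N\cdot\nabla v\ge\frac12$ on $\mathcal N\setminus\overline G$. The closed balls $\overline B_i$ are taken disjoint from each other and from $\mathcal N$.

Every point of $\mathcal N$ is joined to $S_0$ by an orbit of $N$. We can therefore solve on $\mathcal N$
$$\boxed{N\cdot\nabla u=1,\qquad N\cdot\nabla\rho=-\operatorname{div}N,\qquad u=\rho=0\ \text{ on }S_0.}\tag{7}$$
This extends the previous function $u$.

All derivatives of $u$ and $\rho$ of positive order are bounded. Indeed, for large $x_1>0$, the field $N$ is parallel to $(r_0^2-|x'|^2,2x')$, and each equation has a smooth particular solution $cx_1+F(|x'|^2)$. The remainder is a smooth function of the first integral $x'\exp(-(2x_1+|x'|^2/2)/r_0^2)$, which tends to zero with all its derivatives. The other end is symmetric.

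Extend $u$ and $\rho$ to $\mathbb R^n$ with bounded derivatives. We arrange that $u\ge\max(1,c|x|)$ outside $\Omega_1$, that $\rho$ is constant on each $B_i$, and that $u$ is constant on each exterior $B_i$.

### 3.2. Valleys

In $B_i$, let $b=\varepsilon\beta^4$, where $\beta\ge0$ is a radial cutoff equal to 1 near the center. For $\theta=(\theta_i)\in\prod S^{m_i-1}$, define $u_\theta$ and $v_\theta$ by adding $b\,\theta_i\cdot y$ to $u$ in the interior balls and to $v$ in the exterior ones. Call $\theta$ *active at $x$* if it maximizes the added term. Where $b=0$, every $\theta$ is active.

For small $\varepsilon$, the gradient of the modified Morse function is bounded away from zero whenever $\theta$ is active. Near the center it equals $((2|y|+\varepsilon)\theta_i,-2\bar y)$, and elsewhere the perturbation is $C^1$-small. Fix $v_1$ such that $v=|x'|-r_0$ at all points outside $G$ with $|x_1|\ge v_1$ or $v\ge v_1$. We take $\varepsilon$ so small that $u_\theta<-7$ in the interior balls and $3\delta<v_\theta<v_1$ in the exterior ones.

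Given a large $K$, choose smooth functions as follows.

- $a$ is convex, vanishes on $[-3,\infty)$ and equals $e^{1/(t+3)}$ just to the left of $-3$. On $[\min u-1,-7]$ it satisfies $a\ge K$ and $a'\le-K(1+a)$. Put $A(t)=\int_0^t(1+a)$.
- $\chi$ vanishes on $(-\infty,0]$ and has bounded derivatives. It satisfies $\chi'>0$ on $(0,\infty)$, $\chi''<0$ on $[\delta,\infty)$, $\chi''\le-K\chi'$ on $[\delta,v_1]$, and $\chi'(\infty)=1$.

Take $v_2>2v_1+3$ with $\chi'\le1.01$ on $[v_2-v_1-3,\infty)$. For a large $M\ge100(1+\sup|\nabla u|)$, put
$$U_\theta=A(u_\theta)+M\chi(v_\theta),\qquad g_\theta=\nabla U_\theta.\tag{8}$$
Outside the balls we write simply $U$. Brackets $\langle\cdot\rangle$ denote the mean in $\theta$, at a fixed $x$, for the probability proportional to $e^{kU_\theta(x)}d\theta$. Here $d\theta$ is the uniform probability. From now on, constants $c,C>0$ are independent of $k$.

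**Lemma 3.1.** *For $K$ and then $M$ large enough, the following hold.*

*(a) The norm $q(x)=|g_\theta(x)|$ is the same for all active $\theta$. The function $q$ is bounded and Lipschitz, and $q\ge1$. Moreover $q\ge0.99M$ on $\{v\ge v_2\}$, and $q\ge1+c$ on*
$$D=\{z\le-4\}\cup\{v\ge\delta/4\}.$$

*(b) For $0<\eta<1$ and active $\theta$, one has $\nabla^2U_\theta(g_\theta,g_\theta)\le-c_\eta<0$ on*
$$\mathcal K_\eta=\{z\le-3-\eta\}\cup\{\delta\le v\le v_2\}.$$

*(c) $\langle(|g|-q)^2\rangle\le Ck^{-3/2}$. If a continuous function $\Phi(x,\theta)$ is nonnegative at all active pairs with $x\in\overline B_i$, then $\langle\Phi\rangle\ge-o(1)$ uniformly on $B_i$ as $k\to\infty$.*

*Proof.* Independence of the active $\theta$ follows from rotational symmetry in $y$. In $B_i$, $q$ is a smooth function of $(|y|,\bar y)$. On $\mathcal N$ we have $N\cdot\nabla U=1+a(u)+M\chi'(v)N\cdot\nabla v$. Elsewhere $q$ is large when $K$ and $M$ are. This gives (a).

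For (b), use
$$\nabla^2(A(u_\theta))(\nabla u_\theta,\nabla u_\theta)=a'|\nabla u_\theta|^4+(1+a)\nabla^2u_\theta(\nabla u_\theta,\nabla u_\theta),$$
and the same formula for $\chi(v_\theta)$. The second term vanishes where the Morse function is a distance function. Elsewhere the first dominates for large $K$. On $\{\delta\le v\le v_2\}$, the contribution of $A(u)$ is negligible for large $M$.

For (c), work in $B_i$, and set $t=\theta_i\cdot y$ and $d=b(|y|-t)$. The gradient of the added term is $b\theta_i+t\nabla b$. Expanding the square shows that $|g_\theta|^2$ depends on $\theta$ only through $t$, with $t$-derivative $O(b+|\nabla b|)=O(b^{3/4})$. Hence $\big||g_\theta|-q\big|\le Cd^{3/4}$.

Furthermore, $\max_\theta U_\theta-U_\theta$ is comparable to $d$. The measure of the spherical cap $\{d\le r\}$ is a doubling function of $r$, uniformly in $x$. Summing over the ranges $d\le1/k$ and $2^j/k<d\le2^{j+1}/k$ gives $\langle d^{3/2}\rangle\le Ck^{-3/2}$. This proves the first assertion. The second follows because $d$ is bounded below on each compact set $\{\Phi\le-\eta\}$. ■

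### 3.3. The weight and two vector fields

Fix a smooth function $\ell$, with $|\ell|\le1$, that vanishes on $(-\infty,-1]$ and at 0, is negative on $(-1,0)$, has $\ell'>0$ on $[-\frac12,1)$, and equals 1 on $[1,\infty)$. Put $L(t)=\int_{-1}^t\ell$. For a number $\tau\in[0,1]$ fixed below, define
$$\boxed{\omega=e^{\rho+\tau L(u)}\int e^{kU_\theta}\,d\theta.}\tag{9}$$
For large $k$, $\omega\ge1$ outside $G$ and $\psi\to+\infty$.

Let $\sigma=\sigma(x,\nu)$ be the variance of $g_\theta\cdot\nu$; it vanishes outside the balls. Differentiation gives
$$\nabla\psi=k\langle g\rangle+O(1),\qquad\nabla^2\psi(\nu,\nu)=k^2\sigma+O(k).\tag{10}$$
For $0\le t\le R/k$ we have $\psi(x-t\nu)-\psi(x)=\log\langle e^{-tk\,g\cdot\nu}\rangle+O_R(1/k)$. Thus the remainder in (6) satisfies
$$\Theta\le Ck^2t^2\ \text{ always},\qquad\Theta\le C_R(\sigma+1/k)\ \text{ for }t\le R/k.\tag{11}$$
By (7),
$$\operatorname{div}_\omega N=k(1+a(u))+\tau\ell(u)+kM\chi'(v)N\cdot\nabla v\quad\text{on }\mathcal N.\tag{12}$$
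In particular, $\partial G_t$ has constant weighted mean curvature $\Lambda_t$. It is nondecreasing in $t$ and equals $k+\tau$ from $S_1$ on, as it does on $\partial G$.

Take a smooth positive function $\varsigma$ with $\varsigma(t)\ge t$, and $\varsigma(t)=t$ for $t\ge\frac12$. The field $\langle g/\sqrt{\varsigma(|g|^2)}\rangle$ has length at most 1 and weighted divergence $k(q+o(1))$. It equals $N$ on $\{-7\le z\le2\}$. Let $X$ be this field in $\Omega\cup\{v\ge2\delta\}$, let $X=N$ on $\{z\ge-7,\ v\le\delta\}$, and interpolate by a cutoff. Then $|X|\le1$, and $\Lambda=\operatorname{div}_\omega X$ satisfies
$$\begin{gathered}k-\tau\le\Lambda\le Ck,\qquad\Lambda\ge k\ \text{ outside }\{-1<z<0\},\\ \Lambda\ge k+\tau\ \text{ outside }\Omega_1,\qquad\Lambda\ge(1+c)k\ \text{ on }D.\end{gathered}\tag{13}$$

The second field is $Y=k^{-1}\langle Z\rangle$, where $Z_\theta=g_\theta/\varsigma(|g_\theta|^2)$. By Lemma 3.1(c), uniformly on $\mathbb R^n$,
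$$\operatorname{div}_\omega Y=1+k^{-1}\big(\Gamma+O(\tau)+o(1)\big).\tag{14}$$
Here $\Gamma$ is the value of $\operatorname{div}Z_\theta+Z_\theta\cdot\nabla\rho$ for active $\theta$. By the symmetry in $y$, it is well defined, bounded and Lipschitz.

Finally, $\nabla Y(\nu,\nu)-k^{-1}\langle\nabla Z(\nu,\nu)\rangle$ is the covariance of $g\cdot\nu$ and $Z\cdot\nu$. Since $Z=g/q^2+O(||g|-q|)$, this covariance is $\sigma/q^2+O(\sigma^{1/2}k^{-3/4})$. Hence
$$c\sigma-Ck^{-3/2}\le\nabla Y(\nu,\nu)-k^{-1}\langle\nabla Z(\nu,\nu)\rangle\le C\sigma+Ck^{-3/2}.\tag{15}$$

### 3.4. Parallel shapes; choice of $\tau$

For $-7\le t\le2$, put $p(t)=P(\Omega_t)$, $\mathcal A(t)=V(\Omega_t)$ and $\phi=\mathcal A/p$. In this collar, $\Lambda$ is a function of $z$, and $e^{-\rho}$ is the Jacobian of normal coordinates. Therefore $\omega\,dx$ is the product of $p(z)\,dz$ and the normalized area measure of $S_0$, and
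$$p=|S_0|e^{kA+\tau L},\qquad\phi'+\Lambda\phi=1,\qquad(p\phi')'=-\Lambda'\mathcal A.$$

Since $U_\theta\le A(-7)$ in $\Omega_{-7}$, we have $\phi(-7)\le C$. The second identity then gives $c\le k\phi\le C$ on $[-6.5,2]$. Integrating the third gives $(p\phi')(-6)\ge cp(-6.5)-Ckp(-7)>0$. On $[-6,-1]$ we have $-\Lambda'=k|a'|$, and $|a'|$ is nonincreasing. Keeping only the integral over $[t-6/k,t-5/k]$, we obtain
$$\phi'>0\ \text{ on }[-6,-1],\qquad\phi'(t)\ge\frac ck\,|a'(t-5/k)|\ \text{ on }[-5,-1].\tag{16}$$

On $[-3,-1]$, the function $p-k\mathcal A=p\phi'$ is a positive constant, at most $Ce^{-3k}$ and independent of $\tau$. On $[-1,0]$ its derivative is $\tau\ell p$, and $\int_{-1}^0|\ell|p\ge ce^{-k/2}$. By continuity we can fix $\tau$ so that
$$0<\tau\le e^{-2k},\qquad p(0)=k\mathcal A(0),\qquad k\phi<1\ \text{ on }[-6,0).\tag{17}$$
As $\Lambda(0)=k$, the shape $\Omega$ is stationary.

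## 4. Cavities and propagation

In this section $k$ is large and $E$ is an equilibrium for the weight (9).

**Lemma 4.1** (Absence of cavities). *If $\lambda\ge k/2$, $W$ is open and $W\setminus E$ is compact, then $W\subset E$. In particular, $S_t\subset E$ implies $\overline\Omega_t\subset E$.*

*Proof.* Suppose that this fails along a sequence $k\to\infty$. Let $x_k$ maximize $\psi$ on $W\setminus E$. Near $x_k$, the set $\{\psi>\psi(x_k)\}$ lies in $E$. If $\nabla\psi(x_k)\ne0$, comparison and $\nabla^2\psi\ge-Ck$ give $\lambda\le Ck/|\nabla\psi|-|\nabla\psi|$ at $x_k$. So $|\nabla\psi(x_k)|\le C$ in all cases.

Along a subsequence, the laws of $g_\theta(x_k)$ converge to a probability $\varpi$ of mean zero, supported in $\{|g|\ge1\}$. Locally in $C^1$,
$$\psi(x_k+\xi/k)-\psi(x_k)\longrightarrow\Psi(\xi)=\log\int e^{g\cdot\xi}\,d\varpi(g).$$
By Jensen's inequality, $\Psi\ge0$ and its zero set is a proper linear subspace $F$. On $F$ we have $\nabla\Psi=0$.

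The rescaled sets $k((W\setminus E)-x_k)$ contain 0 and accumulate only on $F$. Take a unit vector $e\perp F$. Translate the ball of radius $4n$ centered at $(4n+1)e$ towards 0 until it first touches the rescaled set. In the original scale, this ball lies in $E$ near the contact point, where its weighted mean curvature is at most $k/4+o(k)<\lambda$. This contradicts the comparison principle. ■

For $\lambda>k$, let $z_\lambda<-3$ be the least $t\ge-4$ with $ka(t)\le\lambda-k$. For a large constant $C_0$, put
$$T=\{z\ge z_\lambda+C_0k^{-1/5},\ v\le2\delta\}.$$

**Lemma 4.2** (Propagation). *Let $\lambda>k$. If $E$ contains $S_t$ for some $t\in(z_\lambda,0]$, or a closed ball of radius $4n/k$ centered in $T$, then $\overline\Omega\subset E$.*

*Proof.* In the first case $\overline\Omega_t\subset E$. Since $\Lambda<\lambda$ on $[t,0]$, none of the following parallel shapes, up to $\Omega$, can touch $\Sigma$.

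In the second case we apply Lemma 2.1 to three motions.

First, if the center has $z>-2$, move it along $-\nabla U$. On advancing normals, $H_\omega\le k/4+C<\lambda$. The center cannot cross $\{v=2\delta\}$ outwards, since $\nabla U\cdot\nabla v>0$ there. As $|\nabla U|\ge1$ and $U\ge-2$ along the way, it reaches $S_{-2}$.

Second, move with $\dot x=-N$ and $\dot r=\frac12$ until $r=k^{-1/2}$. In the zone $\{z_\lambda<z<-1\}$ we have $\nabla\psi=\Lambda N+O(1)$ with $0<\Lambda\le\lambda$. Advancing normals satisfy $N\cdot\nu\le\frac12$ at the center, so $H_\omega\le k/4+\lambda(\frac12+o(1))<\lambda$.

Third, keep $r$ fixed, and move with $\dot z=-k^{-1/5}$ and tangential speed at most 1. Advancing normals satisfy $N\cdot\nu\le1-k^{-2/5}/4$ at the center. Thus
$$H_\omega\le(n-1)k^{1/2}+\lambda\big(1-k^{-2/5}/4+Ck^{-1/2}\big)+C<\lambda.$$
Since $S_0$ is connected, the projection of the center can reach any point of $S_0$ in a fixed time. For large $C_0$ the balls stay in the zone, and their final centers cover some $S_t$ with $t>z_\lambda$. The first case applies. ■

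## 5. Uniqueness and unimodality

**Theorem 5.1.** *For large $k$, every equilibrium with $P\le\lambda V$ contains $\overline\Omega_{-1/2}$.*

Subsections 5.1–5.5 prove this by contradiction. Take counterexamples along a sequence $k\to\infty$. By the monotonicity formula, $\overline E$ has finitely many components. Each gives an equilibrium, and one of them satisfies $P\le\lambda V$. We may thus assume that $\overline E$ is connected. By (4) and (13), $(k-\tau)V\le P\le\lambda V$.

The ratio $\lambda/k$ is bounded. Otherwise a closed ball of radius $2n/\lambda$ in $E$ could be slid to infinity, so no such ball exists. Then (6) and (11) give $\lambda V\le(1+o(1))(1-e^{-2n})P$, which is impossible.

We therefore assume that $\lambda/k\to\mu\in[1,\infty)$. The measure $\mathfrak m=dP+\lambda\,dV$ has total mass at most $CP$.

### 5.1. Thin parts carry little mass

Equations (3), (14) and (15), with $P\le\lambda V$, give $\int\sigma\,dP\le CP/k$. Let $\zeta$ be supported in an open set $W$, with $|\zeta|\le C$ and $|\nabla\zeta|\le C/d$, where $d\le1$. Applying (3) to $\zeta Y$ gives
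$$\Big|\int\zeta\,(dP-\lambda\,dV)\Big|\le\frac C{kd}\,\mathfrak m(W)+C\int_W\sigma\,dP.\tag{18}$$

**Lemma 5.1.** *Suppose that $E$ contains no closed ball of radius $R/k$ centered in $W$. If $W'\subset W$ is at distance at least $d\in[k^{-1/2},1]$ from the complement of $W$, then*
$$\mathfrak m(W')\le\frac{C_R}{kd}\,\mathfrak m(W)+C_R\int_W\sigma\,dP=o(P).$$

*Proof.* Take a cutoff $\zeta$ equal to 1 on $W'$ and supported at distance at least $d/2$ from the complement of $W$. Up to an error of the stated size, (6) and (11) give
$$\lambda\int\zeta\,dV\le(1-e^{-\lambda R/k})\int\zeta\,dP.$$
Combine this with (18), recalling that $\lambda/k$ is bounded. ■

### 5.2. Exclusion of $\mu>1$

Suppose that $\mu>1$. For a small fixed $\eta_0$, the set $T_0=\{z\ge-3-\eta_0,\ v\le\delta\}$ is at a fixed distance from the complement of $T$. Lemmas 4.2 and 5.1 give $\mathfrak m(T_0)=o(P)$. Note that
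$$\mathbb R^n=T_0\cup\mathcal K_{\eta_0}\cup\{v\ge v_2\}.$$

If $\mu\ge0.9M$, then $E$ contains no closed ball of radius $4n/k$ centered in $\{v\ge v_2-1\}$. Indeed, slide such a ball in the direction $\pm e_1-x'/|x'|$, with the sign of $x_1$, until $|x_1|\ge v_1+1$. Then slide it in the direction $-x'/|x'|$. On advancing normals,
$$H_\omega/k\le\tfrac14+1.01M/\sqrt2+M/100+o(1)<0.8M.$$
The center reaches $T$, which Lemma 4.2 excludes.

Next fix $\eta\in(0,1)$. We claim that $E$ contains no closed ball of radius $4n/(\eta k)$ centered in $\{q<\mu-\eta\}$. Since $|\nabla\psi|\le k(q+o(1))$, such a ball can be slid along any path in this set. Its center cannot reach $T_0$. Nor can it reach $\{v\ge v_2\}$, because $q\ge0.99M$ there and the preceding paragraph would apply.

Now let the center ascend along $g_\theta$, with $\theta$ active. In $B_i$ the set $\{y\in\mathbb R_+\theta_i\}$ is forward invariant, so $\theta$ can be kept active. By Lemma 3.1(b), $q$ decreases at a definite rate as long as the center stays in $\mathcal K_{\eta_0}$. The center must therefore leave $\mathcal K_{\eta_0}$, which proves the claim.

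By Lemma 5.1, $P_E(\{q\le\mu-2\eta\})=o(P)$ for each $\eta$. Hence $\int\langle|\mu Z|^2\rangle\,dP\le(1+o(1))P$. On the other hand, (4) and (14) give
$$\int\langle\mu Z\rangle\cdot\nu\,dP=(1+o(1))\lambda V\ge(1-o(1))P.$$
Consequently,
$$\int\langle|\mu Z-\nu|^2\rangle\,dP=o(P).\tag{19}$$
In particular, $q\to\mu$ in probability for $dP/P$. Thus $P_E(\{v\ge v_2\})=o(P)$ when $\mu<0.9M$. When $\mu\ge0.9M$, the same follows from Lemma 5.1. All but $o(P)$ of the perimeter therefore lies in $\mathcal K_{\eta_0}$.

There, for active $\theta$,
$$\nabla Z_\theta(Z_\theta,Z_\theta)=-q^{-6}\nabla^2U_\theta(g_\theta,g_\theta)\ge c.$$
Apply (3) to $kY$, and use (14), (15), (19) and Lemma 3.1(c):
$$k(P-\lambda V)+\int\Gamma\,(dP-\lambda\,dV)\ge\mu^2\int\langle\nabla Z(Z,Z)\rangle\,dP-o(P)\ge cP.$$
The first term on the left is nonpositive. The second is $O(P/k)$, by (18) applied to mollifications of $\Gamma$. This contradiction shows that $\mu=1$.

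### 5.3. An inequality in the collar

We now have $s:=\lambda-k=o(k)$. Put
$$T'=\{z\ge-2,\ v\le\delta\},\qquad D'=\{z\le-5\}\cup\{v\ge\delta/2\}.$$
By (4),
$$\int(1-X\cdot\nu)\,dP+\int(\Lambda-k)\,dV=P-kV\le sV.\tag{20}$$
With $\mathcal R=sV+\tau V_E(T')$, it follows from (13) that
$$\int(1-X\cdot\nu)\,dP+kV_E(D)+\mathfrak m(D')\le C\mathcal R=o(P).\tag{21}$$
The third term is bounded in terms of the first two by applying (4) to $\zeta X$, with $\zeta$ supported in $D$ and equal to 1 on $D'$.

Write $1=\zeta_-+\zeta+\zeta_+$, with nonnegative smooth functions of $z$. Here $\zeta=1$ on $[-5,-2]$ and is supported in $(-6,-1)$, while $\zeta_-$ and $\zeta_+$ are supported in $\{z\le-5\}$ and $\{z\ge-2\}$. Since $\Lambda\ge\lambda$ on $D$, equation (4) for $\zeta_\pm X$ gives
$$\int\zeta_\pm(dP-\lambda\,dV)\ge\int\big(\zeta_\pm(\Lambda-\lambda)+\zeta_\pm'\big)\,dV\ge-C\mathcal R/k-C\mathfrak m(T').$$
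As $P\le\lambda V$, we deduce that
$$\int\zeta\,(dP-\lambda\,dV)\le C\mathcal R/k+C\mathfrak m(T').$$

Now apply (3) to $\zeta\phi N$. Its weighted divergence is $\zeta+\zeta'\phi$, and
$$\nabla(\zeta\phi N)(\nu,\nu)=(\zeta\phi)'(N\cdot\nu)^2+\zeta\phi\,\nabla^2z(\nu,\nu).$$
Both $|\nabla^2z(\nu,\nu)|$ and $1-(N\cdot\nu)^2$ are at most $C(1-N\cdot\nu)$. The terms containing $\zeta'$ are bounded by $C\mathfrak m(D'\cup T')/k$. Using (16) and (21), we obtain, for $s>0$,
$$\boxed{\int_{\{-5\le z\le-2\}}|a'(z-5/k)|\,dP\le C\,\frac sk\,P+Ck\,\mathfrak m(T').}\tag{22}$$
For $s>0$, the explicit form of $a$ also gives
$$z_\lambda=-3-\frac1{\log(k/s)},\qquad|a'(z_\lambda)|=\frac sk\log^2\frac ks,\qquad\log\frac ks\to\infty.\tag{23}$$
Passing to a subsequence, we are in one of the following two cases.

### 5.4. The case $s\ge k^{-2n-2}$

By Lemma 4.2, $E$ contains no closed ball of radius $4n/k$ centered in $T$. Also, $\sigma=0$ on $T$. Iterating Lemma 5.1 on fixed nested neighborhoods of $T'$ gives $\mathfrak m(T')\le C_jk^{-j}P$ for every $j$. The right side of (22) is therefore at most $CsP/k$.

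Since $|z_\lambda+3|\ge c/\log k$, we have $|a'(t-5/k)|\ge\frac12|a'(z_\lambda)|$ for $t\le z_\lambda+k^{-1/6}$. By (21)–(23),
$$P_E(\{z\le z_\lambda+k^{-1/6}\})=o(P).$$
Lemma 5.1, with $d=k^{-1/6}/2$, gives
$$P_E(\{z\ge z_\lambda+k^{-1/6},\ v\le\delta\})=o(P).$$
The rest of space lies in $D'$. Hence $P=o(P)$, a contradiction.

### 5.5. The case $s<k^{-2n-2}$

Here $\mathcal R\le2k^{-2n-2}V$. We first observe that $V_E(\Omega_1)\ge V/2$. If $s>0$, this follows from (21) and from $\mathfrak m(T')=o(P)$, which is given by Lemmas 4.2 and 5.1. If $s\le0$, it follows from (20), because $\Lambda-k\ge\tau$ outside $\Omega_1$ and $\Lambda-k\ge-\tau$ inside.

Let $f(t)$ be the fraction of the area of $S_0$ whose normal translate to $S_t$ lies in $E$. The isoperimetric inequality on the connected manifold $S_0$, the coarea formula and (21) give
$$\int_{-5}^2\min(f,1-f)\,p\,dt\le C\int\sqrt{1-X\cdot\nu}\,dP\le C\sqrt{\mathcal RP}\le Ck^{-n-1/2}V.\tag{24}$$
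Let $z_1$ be the essential supremum of $\{t\in[-4,1]:f(t)\ge\frac12\}$. By (21), (24) and the observation above, this set has positive measure and $V/2\le\mathcal A(z_1)+o(V)$. Thus $V\le Cp(z_1)/k$.

On $I=[z_1-4/k,z_1+4/k]$, the function $p$ is comparable to $p(z_1)$, so
$$\int_I\min(f,1-f)\,dt\le Ck^{-n-1}.$$
Let $0\le\zeta\le1$ be supported in $I$. Since $\operatorname{div}_\omega(N/p)=0$, equations (4) and (21) give
$$0\le\int\frac{\zeta(z)}{p(z)}\,dP\le\int\zeta'f\,dt+Ck^{-2n-2}.\tag{25}$$
In particular, $f(t)\ge f(t')-o(1)$ for almost all $t<t'$ in $I$. Hence $f\ge\frac13$ almost everywhere on the left half of $I$, and the integral of $1-f$ over this half is at most $Ck^{-n-1}$.

Take $\zeta$ supported in this half, equal to 1 within distance $1/k$ of $z_1-2/k$, and with $|\zeta'|\le Ck$. By (25), the Euclidean area of $\partial^*E$ in $\{\zeta(z)=1\}$ is $O(k^{-n})$. By (5), $\Sigma$ misses the slab $|z-z_1+2/k|<1/(2k)$. This slab is connected and $f\ge\frac13$ on it, so it lies in $E$. Lemma 4.1 gives $\overline\Omega_{z_1-2/k}\subset E$.

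As $E$ is a counterexample, $z_1<-\frac13$. Hence $f<\frac12$ almost everywhere on the right half of $I$, and the same argument shows that $S_{z_1+2/k}$ misses $\overline E$. By connectedness,
$$\overline\Omega_{z_1-2/k}\subset E\subset\Omega_{z_1+2/k}.$$
Since $\operatorname{div}_\omega(\phi N)=1$ and $\phi p=\mathcal A$, (17) now gives
$$V=\int\phi\,N\cdot\nu\,dP<P/k.$$
So $s>0$, and Lemma 4.2 forces $z_1-2/k\le z_\lambda$. Then $\Sigma\subset\{-5\le z\le z_\lambda+4/k\}$ and $\mathfrak m(T')=0$. Inequality (22) yields $|a'(z_\lambda)|\le Cs/k$, contrary to (23). This proves Theorem 5.1. ■

### 5.6. Proof of Theorem 2.1

Fix a large $k$, and let $E$ be an equilibrium with $P=\lambda V$. We show that $E=\Omega$.

By Theorem 5.1, $E$ contains $\overline\Omega_{-1/2}$. Since $E$ is bounded and $G$ is not, there is a first $t_1<0$ at which $\partial G_{t_1}$ touches $\Sigma$. Hence
$$\lambda\le\Lambda_{t_1}\le k+\tau.$$
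By (4),
$$\int(1-X\cdot\nu)\,dP+\int(\Lambda-k-\tau)\,dV\le0.$$
The negative part of the second integral is at most $2\tau\mathcal A(1)\le Ce^{-k}$. As in (21), we get $\mathfrak m(D')\le Ce^{-k}$. Since $\omega\ge1$ outside $G$, (5) shows that $\Sigma$ misses $\{v\ge\delta\}$. Every component of this set is unbounded, because $v$ has no local maximum there. Therefore $\overline E\subset\{v<\delta\}$.

Let $t_2\ge t_1$ be the maximum of $w$ on $\overline E\cap\mathcal N$. At a maximum point, comparison gives $\Lambda\le\lambda$. By (12), this excludes $t_2>0$. So, with $\Lambda_0=k+\tau$,
$$\Lambda_{t_2}\le\lambda\le\Lambda_{t_1}\le\Lambda_{t_2}.$$
By the strong maximum principle, $\Sigma$ contains a whole component of $\{w=t_2\}$. The components of $\partial G$ are unbounded, so $t_2<0$. Lemma 4.1, with $W=G_{t_2}$, now gives $E=G_{t_2}$.

The function $p-\Lambda\mathcal A$ vanishes at 0, and its derivative is $-\tau\ell'\mathcal A<0$ on $[-\frac12,1)$. Beyond $\Omega_1$, the quantity $P(G_t)-\Lambda_tV(G_t)$ is constant by (4) and (12), hence negative. The condition $P=\lambda V$ thus forces $E=\Omega$.

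It remains to prove minimality. For any bounded set $F$ of finite perimeter, the divergence theorem on $F\setminus\Omega$ gives
$$P(F)\ge P(F\cap\Omega)+\int_{F\setminus\Omega}\Lambda\omega\,dx\ge P(F\cap\Omega)+kV(F\setminus\Omega).$$
The minimum $\lambda\le k$ of $\mathcal J$ among subsets of $\Omega$ is attained by the direct method. By this inequality it is the global minimum. Every global minimizer minimizes $P-\lambda V$, so it is an equilibrium with $P=\lambda V$. It therefore equals $\Omega$. ■

## 6. Confining weights; the topological obstruction

The outlet prevents bounded stationary shapes with large multipliers from surrounding $\Omega$. For a confining weight no outlet exists, and the topology of the exterior produces a second local minimizer.

*Proof of Theorem 2.2.* Put $h=\mathcal J(\Omega)$. Fix a centered ball $B_0\supset\overline\Omega$, and let $\lambda_0=\mathcal J(B_0)\ge h$. Take a larger centered ball $B$ such that the centered spheres near $\partial B$ have $H_\omega>\lambda_0$.

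Let $\pi:\widetilde W\to\mathbb R^n\setminus\Omega$ be the universal covering, with the lifted metric and weight. Perimeters in $\widetilde W$ include the trace on $\partial\widetilde W$. Since $n\ge3$, the exterior of $B$ lifts to disjoint copies, which the deck group permutes freely. Fix one copy $O$. For $\lambda>0$, put
$$e(\lambda)=\inf_F\big[P(F)+\lambda V(F\setminus O)\big]-\lambda V(B),$$
where $F$ contains $O$ and misses the other copies. Local compactness and lower semicontinuity give a minimizer $F$.

For a deck transformation $\gamma\ne\mathrm{id}$, both $F\setminus\gamma F$ and $F\setminus\gamma^{-1}F$ are admissible. Moreover,
$$P(F\setminus\gamma F)+P(F\setminus\gamma^{-1}F)=P(F\setminus\gamma F)+P(\gamma F\setminus F)\le2P(F).$$
Each of the two sets has lost the volume $V(F\cap\gamma F)$, so minimality forces $V(F\cap\gamma F)=0$. Consequently $E=\mathbb R^n\setminus\pi(F)$ satisfies
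$$V(E)=V(B)-V(F\setminus O),\qquad P(E)\le P(F).$$

It follows that $e(h)\ge0$. Testing with a lift of the exterior of $B_0$ gives $e(\lambda_0)\le0$. The function $e$ is concave and finite, hence continuous. So $e(\lambda)=0$ for some $\lambda\in[h,\lambda_0]$. Let $F$ and $E$ correspond to this value.

Suppose first that $\lambda=h$. Then $E$ is a global minimizer, hence a shape, and $P(E)=P(F)$. If $E=\Omega$, the translates of $F$ tile $\widetilde W$, and the trace of $F$ on $\partial\widetilde W$ alone contributes $P(\Omega)$. Then $F$ has no interior perimeter, so $F=\widetilde W$. This is impossible because the deck group is nontrivial. Hence $E\ne\Omega$, as required.

Suppose now that $\lambda>h$. We check that the constraints are not active.

- In a thin outer collar of $\partial\Omega$, $\operatorname{div}_\omega\nabla z<\lambda$. By the divergence theorem, removing the part of $F$ above this collar would strictly lower the energy, unless that part is null.
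- In a thin shell inside $\partial B$, $\operatorname{div}_\omega(x/|x|)>\lambda$. In the same way, $F$ contains the lift of this shell adjacent to $O$. Being disjoint from its translates, it misses the other lifts.

Thus $\partial F$ is smooth, with $H_\omega=-\lambda$. It is compact, by the monotonicity formula and the finiteness of $P(F)$. If $\partial F$ touched $\partial(\gamma F)$, comparison of $\gamma F$ with the complement of $F$ would give $-\lambda\ge\lambda$. Therefore $\pi$ is injective on $\overline F$.

It follows that $E$ is a shape with $H_\omega=\lambda$ and $P(E)=P(F)=\lambda V(E)$. It is stationary, and it differs from $\Omega$ because $\lambda>h$. Its $C^1$-small deformations lift to admissible sets, so they satisfy $P-\lambda V\ge0$, that is, $\mathcal J\ge\mathcal J(E)$. ■

## 7. Conclusions

Among smooth bounded shapes, connectedness of the boundary is the only condition for being the unique minimizer and the only stationary point of a weighted perimeter-to-volume ratio. Topology reappears when the weight is required to be confining. In $\mathbb R^3$, only spheres can then be encoded in this way, so a penalty that confines the shapes necessarily creates a second local minimum for a target of positive genus.

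The results concern the exponent $\alpha=1$ and embedded shapes. Exponents $\alpha>1$, targets with corners, and the converse of Theorem 2.2 are not treated. The proof gives no estimate of the size of $k$.
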